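\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\HH}{\mathcal H}
\newcommand{\KK}{\mathcal K}
\newcommand{\bx}{\mathbf x}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ROC}{\operatorname{ROC}}
\newcommand{\AUC}{\operatorname{AUC}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Uq}{\Upsilon_{k,\mathrm{quad}}}

\begin{document}

\title{\textbf{Perfect diagnosis with functional markers: a Feldman--H\'ajek theorem for smooth scores satisfying a Poincar\'e inequality}}
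\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A functional marker is perfect when its best ROC curve has area one. For Gaussian markers, H\'ajek proved that this happens exactly when the Kullback--Leibler divergence $J$ between the populations is infinite. For general markers this criterion is false. We prove it, without independence, convexity or a parametric model, under two conditions on the first $k$ scores: their log--densities have $L$--Lipschitz gradients in both populations, and the diseased scores satisfy a Poincar\'e inequality with constant $\sigma^2$, where $L$ and $\sigma^2$ do not depend on $k$. The key is the dimension--free bound $J\le CL\sigma^2(B+B^2)$, where $B$ is the Bhattacharyya distance and $C$ is universal. Under Talagrand's transport inequality the term $B^2$ can be removed. Conversely, for independent copies of a smooth block of scores, these two bounds characterize the Poincar\'e and Talagrand inequalities. When both populations satisfy both conditions, we also obtain a Hilbert--Schmidt form of the criterion and determine when quadratic rules are asymptotically perfect.
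\end{abstract}

\noindent\textbf{Keywords:} Discriminating index; Equivalence and singularity; Functional data; Poincar\'e inequality; ROC curve.

\section{Introduction}\label{sec:intro}

The accuracy of a diagnostic marker is usually reported through its Receiver Operating Characteristic (ROC) curve and the area under it (AUC), see \citet{pepe}. When the marker is a vector or a curve, it must first be reduced to a real--valued index. The likelihood ratio gives the highest ROC curve among all indexes \citep{mcintosh}, so this curve measures the diagnostic value of the marker itself.

\citet{bianco} study markers in a Hilbert space. Guided by the Gaussian model, they propose a linear index and a quadratic index based on the first $k$ principal scores. They observe that the natural limit of the quadratic index as $k\to\infty$ is defined only on a null set. In one of their simulation settings, on the other hand, this index separates the groups essentially without error. These findings raise the question of what happens when all the scores are used. When does the best AUC tend to one, and when is there a finite optimal index in the limit?

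For Gaussian markers the answer is the theorem of \citet{feldman} and \citet{hajek}. The two laws are either singular or equivalent. They are singular, so that the best AUC is one, exactly when their Kullback--Leibler divergence is infinite, and this can be read from the means and from a Hilbert--Schmidt condition on the covariances. In the equivalent case the quadratic index converges after centering \citep{rao}. \citet{berrendero} showed that this dichotomy explains the near perfect classification found by \citet{delaigle}.

Less is known outside the Gaussian model. Product measures are covered by \citet{kakutani}, and \citet{dai} give sufficient conditions for perfect classification when the scores on common eigenfunctions are independent. For dependent scores, \citet{kabanov} characterize singularity by the almost sure divergence of a random series. There is also a classical dichotomy for measures that are quasi--invariant and ergodic under translations \citep{skorohod,okazaki}, but it does not tell which alternative occurs. H\'ajek's criterion fails in general, because a rare event can make the divergence infinite while hardly changing the ROC curve.

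In this paper we prove H\'ajek's criterion for a nonparametric class of markers with dependent scores. We require that, uniformly in $k$, the log--densities of the first $k$ scores have Lipschitz gradients and the diseased scores satisfy a Poincar\'e inequality. The divergence then bounds the best AUC from both sides. We also prove a converse: when the diseased scores are independent copies of a smooth block, the criterion holds against all smooth healthy populations if and only if the block satisfies a Poincar\'e inequality.

These results come from a dimension--free comparison between the Kullback--Leibler divergence and the Bhattacharyya distance, which is equivalent to the squared Hellinger distance when it is small. General comparisons of this type, such as that of \citet{wong}, assume moment bounds on the likelihood ratio. Those of \citet{meckes} for log--concave laws depend on the dimension. For Gaussian location mixtures with bounded mixing support, \citet{jia} asked whether the dimension can be removed, and \citet{lee} recently showed that it can. The Kullback--Leibler part of their result is, apart from the value of the constant, a particular case of our Theorem \ref{theo:main}.

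The proof reveals the marker gradually through Gaussian noise. This is the stochastic localization of \citet{eldan}, in the form described by \citet{elalaoui}. The resulting expression of the divergence as a mean energy is known \citep{verdu,lehec}, and so is the control of this energy in probability by the Hellinger distance \citep[Chapters IV and V]{jacod}. Our main observation is that, for smooth laws, the square root of the energy accumulated at low noise levels is a Lipschitz function of the marker and the noise. Concentration then turns the bound in probability into a bound in mean.

Section \ref{sec:prelim} fixes the notation and recalls the Gaussian case. Section \ref{sec:multi} presents the dimension--free inequality, and Section \ref{sec:functional} applies it to functional markers. Converse results are given in Section \ref{sec:converse} and some closing comments in Section \ref{sec:final}. All proofs are collected in the Appendix.

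\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notions}

Let $X_D\sim P_D$ and $X_H\sim P_H$ be independent markers from the diseased and healthy populations. Let $f_D$ and $f_H$ be their densities with respect to a common dominating measure. For a measurable index $\Upsilon$, we count ties with weight one half and write
$$\AUC_\Upsilon=\Pp\{\Upsilon(X_D)>\Upsilon(X_H)\}+\tfrac12\,\Pp\{\Upsilon(X_D)=\Upsilon(X_H)\}.$$
The optimal area and the optimal curve are
$$\AUC^*=\sup_\Upsilon\AUC_\Upsilon,\qquad \ROC^*(p)=\sup\{\E\tau(X_D):\ 0\le\tau\le1,\ \E\tau(X_H)\le p\}.$$
We call the marker \textsl{perfect} if $\AUC^*=1$. The Kullback--Leibler divergence and the Bhattacharyya distance are
$$J=\KL(P_D\,\|\,P_H)=\int f_D\log\frac{f_D}{f_H},\qquad B=B(P_D,P_H)=-\log\int\sqrt{f_Df_H}.$$
Jensen's inequality gives $2B\le J$, and $B=\infty$ if and only if the two laws are singular.

An index ranks each pair of observations in only one way. Symmetrizing over the pair gives
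$$1-\AUC_\Upsilon\ge\frac12\iint\min\{f_D(x)f_H(y),\,f_H(x)f_D(y)\},$$
with equality for the likelihood ratio. Any two densities satisfy $\frac12(\int\sqrt{fg})^2\le\int\min(f,g)\le\int\sqrt{fg}$. Therefore,
\begin{equation}\label{eq:aucB}
\tfrac14\,e^{-4B}\le1-\AUC^*\le\tfrac12\,e^{-2B}.
\end{equation}
Thus a marker is perfect exactly when the two laws are singular, and in that case $J=\infty$.

From now on, $|\cdot|$ is the Euclidean norm, $\|\cdot\|_{\HS}$ is the Hilbert--Schmidt norm and $\preceq$ is the usual order on symmetric matrices. The letters $C$ and $c$ denote positive universal constants, which may change from line to line.

\subsection{The binormal case}\label{sec:binormal}

Suppose that $X_j$, $j=D,H$, takes values in a separable Hilbert space $\HH$. Fix a sequence $\beta_1,\beta_2,\ldots$ with dense linear span, and define the vector of scores
$$\bx_j^{(k)}=(\langle\beta_1,X_j\rangle,\ldots,\langle\beta_k,X_j\rangle)^\top.$$
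The typical choice is $\beta_\ell=\lambda_\ell^{-1/2}\phi_\ell$, where $\lambda_\ell>0$ and $\phi_\ell$ are the eigenvalues and eigenfunctions of the healthy covariance operator. Denote by $\mu_j$ and $\Sigma_j$ the mean and covariance matrix of $\bx_j^{(k)}$. The quadratic index of \citet{bianco} is
\begin{equation}\label{eq:quad}
\Uq(x)=-x^\top\Lambda x+2x^\top(\Sigma_D^{-1}\mu_D-\Sigma_H^{-1}\mu_H),\qquad\Lambda=\Sigma_D^{-1}-\Sigma_H^{-1}.
\end{equation}

Assume that both markers are Gaussian and that the eigenvalues of $\Sigma_D$ and $\Sigma_H$ stay in a compact subset of $(0,\infty)$. The Feldman--H\'ajek theorem then says that the marker is perfect if and only if $J=\infty$, and that this holds if and only if
\begin{equation}\label{eq:Fk}
F_k=|\mu_D-\mu_H|^2+\|\Sigma_D-\Sigma_H\|_{\HS}^2
\end{equation}
tends to infinity. The classical proofs diagonalize both covariances at once, which makes the scores independent in both groups. No such reduction is available for the markers considered below.

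\section{Multivariate markers: a dimension--free inequality}\label{sec:multi}

Let $\bx_D\sim P_D$ and $\bx_H\sim P_H$ be random vectors in $\R^k$. We will use the following assumptions on a population $j\in\{D,H\}$.

\begin{enumerate}[label=\textbf{A\arabic*}]
\item\label{A1} $\bx_j$ has a density $e^{-V_j}$, where $V_j:\R^k\to\R$ is differentiable and $\nabla V_j$ is $L$--Lipschitz.
\item\label{A2} (Poincar\'e inequality) $\Var\{g(\bx_j)\}\le\sigma^2\,\E|\nabla g(\bx_j)|^2$ for every locally Lipschitz function $g$.
\item\label{A3} (Talagrand inequality) $W_2^2(Q,P_j)\le2\sigma^2\KL(Q\,\|\,P_j)$ for every probability $Q$, where $W_2$ is the quadratic Wasserstein distance.
\end{enumerate}

Assumption \ref{A3} implies \ref{A2}, and it follows from a logarithmic Sobolev inequality, see \citet{bgl}. We write $\kappa=L\sigma^2$. This number does not change when the marker is rescaled, and $\kappa\ge1$ by the Cram\'er--Rao inequality.

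\begin{theorem}\label{theo:main}
Assume that both populations satisfy \ref{A1}. There is a universal constant $C$, which in particular does not depend on $k$, such that the following statements hold.
\begin{itemize}
\item[a)] If the diseased population satisfies \ref{A2}, then $2B\le J\le C\kappa\,(B+B^2)$.
\item[b)] If the diseased population satisfies \ref{A3}, then $2B\le J\le C\kappa\,B$.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:sharp}
The linear dependence on $\kappa$ cannot be improved. Take $P_D=N(0,\sigma^2)$ with $\sigma\ge1$, and $f_H(x)\propto f_D(x)\exp\{-\max(x,0)^2/2\}$. Then \ref{A1} and \ref{A3} hold with $\kappa=2\sigma^2$, while $B\le\frac12\log2$ and $J\ge\sigma^2/4-\log2$.

The exponent $2$ in a) cannot be lowered either. If $P_D$ is the standard logistic law and $P_H=N(R,1)$, then $J\sim R^2/2$ and $B\le R/2+C$ as $R\to\infty$.
\end{remark}

\begin{remark}\label{rem:examples}
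The following families satisfy \ref{A1} and \ref{A2} with constants that do not depend on $k$.
\begin{itemize}
\item[(i)] \textsl{Uniformly log--concave scores.} If $\alpha I\preceq\nabla^2V_j\preceq LI$ with $\alpha>0$, then \ref{A1}--\ref{A3} hold with $\sigma^2=1/\alpha$. These bounds pass to marginals \citep{brascamp} and allow interactions of any order and range. The Gaussian setting of Section \ref{sec:binormal} is a particular case.
\item[(ii)] \textsl{Nonlinear autoregressive scores.} Let $x_0=0$ and $x_\ell=m_{j,\ell}(x_{\ell-1})+\epsilon_\ell$, with independent standard logistic errors, $|m_{j,\ell}'|\le\theta<1$ and $m_{j,\ell}''$ uniformly bounded. The Hessian of $V_j$ is tridiagonal with bounded entries, which gives \ref{A1}. The scores are a $(1-\theta)^{-1}$--Lipschitz function of the errors, which gives \ref{A2}. These laws need not be log--concave.
\item[(iii)] \textsl{Gaussian location mixtures.} Let $\bx_j$ be a standard normal vector plus an independent vector of norm at most $M$. Then $L=\max(1,M^2)$ works, and so does $\sigma^2=e^{4M^2}$ by \citet{bardet}. Here $2B\le J\le2M^2$. Hence Theorem \ref{theo:main} bounds $J$ by the squared Hellinger distance $1-e^{-B}$, times a constant depending only on $M$. This is the Kullback--Leibler comparison of \citet{lee}, who also treat the $\chi^2$ divergence.
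\end{itemize}
\end{remark}

\section{Functional setting}\label{sec:functional}

We return to markers in $\HH$, with scores as in Section \ref{sec:binormal} but without normality. We say that a population satisfies \ref{A1}, \ref{A2} or \ref{A3} if $\bx_j^{(k)}$ does so for every $k$ in a fixed infinite set $\KK\subset\mathbb N$, with $L$ and $\sigma^2$ independent of $k$. Throughout this section $k$ runs over $\KK$.

Let $\Upsilon_k=V_H-V_D$ be the log--likelihood ratio of the first $k$ scores. Let $J_k$, $B_k$ and $\ROC_k^*$ be the divergence, the Bhattacharyya distance and the optimal curve of these scores. The scores generate the Borel $\sigma$--field of $\HH$, so $J_k\uparrow J$ and $B_k\uparrow B$, see \citet{liese}.

\subsection{The optimal index and its AUC}

The next result extends H\'ajek's theorem to this setting, in a quantitative form.

\begin{theorem}\label{theo:hajek}
Assume that both populations satisfy \ref{A1} and that the diseased one satisfies \ref{A2}.
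\begin{itemize}
\item[a)] The marker is perfect if and only if $J=\infty$. More precisely,
$$\tfrac14\,e^{-2J}\le1-\AUC^*\le\tfrac12\exp\left[-c\min\left\{J/\kappa,\,(J/\kappa)^{1/2}\right\}\right].$$
If the diseased population satisfies \ref{A3}, the minimum may be replaced by $J/\kappa$.
\item[b)] If the marker is not perfect, then
$$\sup_{0\le p\le1}|\ROC^*(p)-\ROC_k^*(p)|\le\{(J-J_k)/2\}^{1/2}\longrightarrow0.$$
\item[c)] If the marker is not perfect and the healthy population also satisfies \ref{A2}, then $P_D$ and $P_H$ are equivalent and $\KL(P_H\,\|\,P_D)<\infty$. Moreover, $\Upsilon_k$ converges almost surely in both populations to a finite index that attains $\AUC^*$.
\end{itemize}
\end{theorem}

The advantage of $J$ over $B$ is the chain rule. The divergence is the sum over $\ell$ of the expected divergences between the conditional laws of the $\ell$--th score given the previous ones. Perfect diagnosis is therefore decided by a numerical series, as in Kakutani's theorem, even though the scores are dependent. For instance, a marker as in Remark \ref{rem:examples}(ii) is perfect if and only if $\sum_\ell\E\min(\delta_\ell^2,|\delta_\ell|)=\infty$, where $\delta_\ell=(m_{D,\ell}-m_{H,\ell})(x_{\ell-1})$ is evaluated at the diseased scores.

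\subsection{A Hilbert--Schmidt criterion}\label{sec:HS}

We now look for an analogue of the condition on $F_k$ in \eqref{eq:Fk}. Multiplying all the scores by $L^{1/2}$, we may and do assume that $L=1$.

Let $w_t$ be a standard Brownian motion in $\R^k$, independent of the markers. The vector $t\,\bx_j^{(k)}+w_t$ is a rescaled measurement of the scores with error variance $1/t$. Denote by $\mu_j(t,y)$ and $\Sigma_j(t,y)$ the conditional mean and covariance matrix of $\bx_j^{(k)}$ given that this vector equals $y$. With $Y_t=t\,\bx_D^{(k)}+w_t$, define
$$h_k(t)=\E\,\|\Sigma_D(t,Y_t)-\Sigma_H(t,Y_t)\|_{\HS}^2,\qquad \mathcal S_k=\int_2^\infty(t+1)\,h_k(t)\,dt,$$
and
$$\mathcal M_k=\sup\left\{\E g(\bx_D^{(k)})-\E g(\bx_H^{(k)}):\ g\text{ is $1$--Lipschitz}\right\}.$$
Restricting the supremum to linear functions would give $|\mu_D-\mu_H|$. For Gaussian markers, $\Sigma_j(t,y)=(\Sigma_j^{-1}+tI)^{-1}$, and $\mathcal S_k$ lies between two universal multiples of $\|\Lambda\|_{\HS}^2$, with $\Lambda$ as in \eqref{eq:quad}.

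\begin{theorem}\label{theo:feldman}
Assume that both populations satisfy \ref{A1} with $L=1$, and \ref{A2}.
\begin{itemize}
\item[a)] The laws $P_D$ and $P_H$ are equivalent if and only if $\sup_k\mathcal M_k<\infty$ and $\sup_k\mathcal S_k<\infty$. Otherwise, the marker is perfect.
\item[b)] If in addition $\nabla^2V_j\succeq\alpha I$ almost everywhere, for $j=D,H$ and some $\alpha>0$, then
$$2J_k\le|\mu_D-\mu_H|^2+\int_0^\infty(t+1)\,h_k(t)\,dt\le\frac4\alpha\,J_k.$$
\end{itemize}
\end{theorem}

When the healthy scores are standard normal, the first inequality in b) is an equality. Up to a change of time, this case is the entropy formula used by \citet{eldanmik}.

\subsection{The quadratic discrimination index}

The index \eqref{eq:quad} is in general not optimal for non--Gaussian markers. Under our assumptions, however, it is asymptotically perfect whenever some sequence of quadratic rules is.

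\begin{proposition}\label{prop:quad}
Assume that both populations satisfy \ref{A1} with $L=1$, and \ref{A2}. Let $F_k$ be the nondecreasing sequence in \eqref{eq:Fk}.
\begin{itemize}
\item[a)] The index \eqref{eq:quad} satisfies $1-\AUC_{\Uq}\le8\kappa^6/F_k$.
\item[b)] If $\sup_kF_k<\infty$, there exists $\eta>0$ such that $\AUC_\Upsilon\le1-\eta$ for every $k$ and every polynomial $\Upsilon$ of degree at most two in the first $k$ scores.
\end{itemize}
\end{proposition}

Hence the perfect markers that quadratic rules miss are exactly those with $J=\infty$ and $\sup_kF_k<\infty$. An example, similar to one in \citet{dai}, has independent standardized scores that are logistic in one group and normal in the other.

\section{Converse results}\label{sec:converse}

We now show that \ref{A2} and \ref{A3} cannot be weakened when the diseased scores are independent copies of a block. Let $Q$ be a law on $\R^m$ satisfying \ref{A1} with constant $L$, and let $Q^n$ be its $n$--fold product. Let $\mathcal P_n$ be the set of laws on $\R^{mn}$ satisfying \ref{A1} with constant $L+4$.

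Let $X_D$ be a marker whose scores $x_1,x_2,\ldots$ form consecutive independent blocks with law $Q$. One may take $X_D=\sum_\ell a_\ell x_\ell\phi_\ell$ and $\beta_\ell=\phi_\ell/a_\ell$, where $\{\phi_\ell\}$ is an orthonormal basis and $a_\ell>0$ tends to zero fast enough.

\begin{theorem}\label{theo:converse}
\begin{itemize}
\item[a)] The following statements are equivalent.
\begin{itemize}
\item[(i)] $Q$ satisfies a Poincar\'e inequality with some finite constant.
\item[(ii)] There exists $K<\infty$ such that $\KL(Q^n\,\|\,P)\le K\{B(Q^n,P)+B(Q^n,P)^2\}$ for all $n$ and all $P\in\mathcal P_n$.
\item[(iii)] For every healthy population that satisfies \ref{A1}, with some constant and along some infinite set of multiples of $m$, the condition $J=\infty$ implies that the marker is perfect.
\end{itemize}
\item[b)] $Q$ satisfies a Talagrand inequality with some finite constant if and only if there exists $K<\infty$ such that $\KL(Q^n\,\|\,P)\le K\,B(Q^n,P)$ for all $n$ and all $P\in\mathcal P_n$.
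\end{itemize}
\end{theorem}

\begin{remark}\label{rem:A1}
Assumption \ref{A1} means that $-LI\preceq\nabla^2V_j\preceq LI$. Neither bound can be dropped from Theorem \ref{theo:hajek}.

For the upper bound, let all the scores be independent and standard normal, except that the first healthy score has density proportional to $\exp(-e^{x^2})$. The two laws are equivalent and $J=\infty$.

For the lower bound, let $\varphi$ be the standard normal density. For $R\ge3$, let $q_R$ be the density proportional to $\varphi(x)$ for $x\le R$ and to $\varphi(R)e^{-(x-R)}$ for $x>R$. The function $-\log q_R(x)-x^2/2$ is concave. Outside $[-1,1]$, the function $-\log q_R$ grows with slope at least one, so the Poincar\'e constants of the $q_R$ are bounded. The normalizing constant lies in $[1,1+\varphi(R)]$, and a direct calculation gives
$$B(q_R,\varphi)\le\varphi(R)/2,\qquad \KL(q_R\,\|\,\varphi)\ge(R-3)\,\varphi(R)/2.$$
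Take independent scores, with density $\varphi$ in the healthy group and $q_{R_\ell}$ in the diseased one, where $\varphi(R_\ell)=\ell^{-1}(\log\ell)^{-3/2}$ for large $\ell$. Then $B<\infty$ and $J=\infty$.
\end{remark}

\section{Final Comments}\label{sec:final}

For smooth scores satisfying a Poincar\'e inequality in both populations, adding more and more scores has only two possible outcomes. Either the divergences $J_k$ are unbounded and the best AUC tends to one, or they are bounded and the optimal indexes converge to a finite limit. The Gaussian model is not needed for this description. What it contributes, besides smoothness, is concentration of measure, and Theorem \ref{theo:converse} shows that concentration is necessary for independent identically distributed blocks.

Our results concern the population level, and we have not studied the estimation of $J$ or of the optimal index. The assumptions exclude scores with bounded support or polynomial tails. When imposed on both groups, they also force each covariance operator to be bounded by a multiple of the other. We have not tried to optimize the universal constants.

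\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section{Appendix: Proofs}

We will use the following standard facts.

\begin{enumerate}[label=\textbf{F\arabic*}]
\item\label{F1} The standard normal law satisfies \ref{A2} and \ref{A3} with constant one. Each of these inequalities passes to products, with the largest of the constants. A law satisfying \ref{A2} has moments of all orders. See \citet{talagrand} and \citet{bgl}.
\item\label{F2} Let $e^{-U}$ be a density with covariance matrix $\Sigma$, where $\nabla U$ is Lipschitz. If $\nabla^2U\preceq bI$, then $\Sigma\succeq b^{-1}I$ by the Cram\'er--Rao inequality. If $\nabla^2U\succeq aI$ with $a>0$, then $\Sigma\preceq a^{-1}I$ \citep{brascamp}.
\item\label{F3} Neither $\KL$ nor $B$ increases when the same Markov kernel is applied to both laws, and $\KL$ is jointly lower semicontinuous under weak convergence \citep{liese}.
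\end{enumerate}

For a nonempty closed set $S$, we denote by $d_S$ the Euclidean distance to $S$.

\subsection{Proof of the results in Section \ref{sec:multi}}

We rescale so that $L=1$ and $\sigma^2=\kappa\ge1$. To treat both parts of Theorem \ref{theo:main} together, set $\psi(b)=b+b^2$ under \ref{A2} and $\psi(b)=b$ under \ref{A3}. In both cases, $\psi(sb)\le s^2\psi(b)$ for $s\ge1$.

Part a) of the first lemma is a form of the usual concentration bounds. The iteration in its proof is due to \citet{aida}.

\begin{lemma}\label{lem:conc}
Let $\nu$ be an absolutely continuous law on a Euclidean space, satisfying \ref{A2} or \ref{A3} with constant $\kappa\ge1$. Let $b\ge0$, and take expectations under $\nu$.
\begin{itemize}
\item[a)] If $S$ is closed and $\nu(S)\ge e^{-b}$, then $\E d_S^2\le4\kappa\,\psi(b)$.
\item[b)] If $G\ge0$ is $1$--Lipschitz and $\E e^{-G^2}\ge e^{-b}$, then $\E G^2\le38\kappa\,\psi(b)$.
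\end{itemize}
\end{lemma}

\begin{proof}
a) Under \ref{A3}, we have $\E d_S^2\le W_2^2\{\nu(\cdot\mid S),\nu\}\le2\kappa b$.

Assume \ref{A2}. If $b\le\log2$, then $(\E d_S)^2\le\nu(S^c)\,\E d_S^2\le\E d_S^2/2$. Since $\nabla d_S=0$ almost everywhere on $S$, we get
$$\E d_S^2\le2\Var(d_S)\le2\kappa\,\nu(S^c)\le2\kappa b.$$
If $b>\log2$, let $m(s)=\E e^{-sd_S}$. Applying \ref{A2} to $e^{-sd_S/2}$ gives $(1-\kappa s^2/4)\,m(s)\le m(s/2)^2$. We iterate from $s=\kappa^{-1/2}$ and use that $m(2^{-i}s)^{2^i}\to e^{-s\E d_S}$. This yields
$$e^{-b}\le m(s)\le e^{-s\E d_S}\prod_{i\ge0}(1-4^{-i-1})^{-2^i}\le2\,e^{-s\E d_S}.$$
Hence $\E d_S\le2\kappa^{1/2}b$, and $\E d_S^2\le\kappa+4\kappa b^2\le4\kappa\psi(b)$.

b) Let $a=1+b$ and $S=\{G^2\le a\}$. From $e^{-b}\le\nu(S)+e^{-a}\{1-\nu(S)\}$ we obtain
$$\nu(S)\ge\frac{e^{-b}-e^{-a}}{1-e^{-a}}\ge e^{-2b}.$$
The last inequality is equivalent to $(1-e^{-1})e^b+e^{-1}e^{-b}\ge1$, which holds by convexity.

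For $u\ge0$, concavity gives $\min(u,a)\le a(1-e^{-u})/(1-e^{-a})\le(1+a)(1-e^{-u})$. Thus $\E\min(G^2,a)\le(2+b)(1-e^{-b})\le3b$. Finally, $G\le\min(G,a^{1/2})+d_S$, so a) implies that $\E G^2\le6b+8\kappa\psi(2b)\le38\kappa\psi(b)$.
\end{proof}

As in Section \ref{sec:HS}, let $Y_t=t\,\bx_D+w_t$. For $t>0$ and $y\in\R^k$, define the smooth functions
$$u_j(t,y)=\log\int\exp\{y^\top x-t|x|^2/2-V_j(x)\}\,dx,\qquad \ell_t(y)=u_D(t,y)-u_H(t,y).$$
Then $\ell_t$ is the log--likelihood ratio between the laws of $t\,\bx_D+w_t$ and $t\,\bx_H+w_t$. Differentiating in $y$ gives $\nabla u_j=\mu_j(t,y)$ and $\nabla^2u_j=\Sigma_j(t,y)$. We write
$$\Delta_t=\nabla\ell_t(Y_t)=\mu_D(t,Y_t)-\mu_H(t,Y_t),\qquad \mathcal I(t)=\E|\Delta_t|^2,$$
and $h(t)=\E\|\nabla^2\ell_t(Y_t)\|_{\HS}^2$. By \ref{A1} and \ref{F2}, for $t\ge2$ and all $y$,
\begin{equation}\label{eq:cov}
\frac{I}{t+1}\preceq\Sigma_j(t,y)\preceq\frac{I}{t-1},\qquad\text{so that}\qquad\|\nabla^2\ell_t(y)\|_{\mathrm{op}}\le\frac2{t^2-1}.
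\end{equation}

\begin{lemma}\label{lem:ito}
Assume \ref{A1} with $L=1$ for both populations, and \ref{A2} for the diseased one. There is a Brownian motion $\widetilde w$ in the filtration of $Y$ such that, for $T\ge2$,
\begin{equation}\label{eq:ito}
\ell_T(Y_T)=\ell_2(Y_2)+M_T+\tfrac12A_T,\qquad M_T=\int_2^T\Delta_t^\top d\widetilde w_t,\quad A_T=\int_2^T|\Delta_t|^2dt.
\end{equation}
The function $\mathcal I$ is locally absolutely continuous on $[2,\infty)$, with
\begin{equation}\label{eq:ode}
\mathcal I'(t)=h(t)-2\,\E\{\Delta_t^\top\Sigma_H(t,Y_t)\Delta_t\}.
\end{equation}
Furthermore,
\begin{equation}\label{eq:J}
J=\E\ell_2(Y_2)+\frac12\int_2^\infty\mathcal I(t)\,dt\qquad\text{and}\qquad\mathcal I(2)\le\int_2^\infty\mathcal I(t)\,dt.
\end{equation}
\end{lemma}

\begin{proof}
The bridge $\{Y_s-(s/t)Y_t\}_{s\le t}$ is independent of $(\bx_D,Y_t)$. Hence the conditional mean of $\bx_D$ given $\{Y_s\}_{s\le t}$ is $\mu_D(t,Y_t)$. It follows that $\widetilde w_t=Y_t-\int_0^t\mu_D(s,Y_s)\,ds$ is a continuous martingale, and it is a Brownian motion by L\'evy's theorem.

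Differentiation under the integral sign shows that $\partial_tu_j+\frac12\tr\nabla^2u_j+\frac12|\nabla u_j|^2=0$. We use this equation and its gradient in It\^o's formula. With all functions evaluated at $(t,Y_t)$, we get
$$du_j=\mu_j^\top dY_t-\tfrac12|\mu_j|^2dt,\qquad d\mu_j=\Sigma_j\,(dY_t-\mu_j\,dt).$$
Substituting $dY_t=\mu_D\,dt+d\widetilde w_t$ gives \eqref{eq:ito} and
$$d\Delta_t=(\Sigma_D-\Sigma_H)\,d\widetilde w_t-\Sigma_H\Delta_t\,dt.$$
By \eqref{eq:cov}, on $[2,T]$ the matrices $\Sigma_j$ are bounded and $\nabla\ell_t(y)$ grows at most linearly in $y$. Thus $\ell_t(Y_t)$ is integrable and the stochastic integrals involved have mean zero. It\^o's formula for $|\Delta_t|^2$ now gives \eqref{eq:ode}.

The quantity $\E\ell_T(Y_T)$ is the divergence between the laws of $\bx_D+w_T/T$ and $\bx_H+w_T/T$. By \ref{F3} it tends to $J$ as $T\to\infty$, which proves the identity in \eqref{eq:J}. Finally, \eqref{eq:cov} and \eqref{eq:ode} give $\mathcal I'(t)\ge-2\,\mathcal I(t)/(t-1)$. Therefore
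\begin{equation}\label{eq:mono}
\mathcal I(2)\le(t-1)^2\,\mathcal I(t),\qquad t\ge2.
\end{equation}
Dividing by $(t-1)^2$ and integrating proves the inequality in \eqref{eq:J}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}]
Only the upper bounds need a proof. Note that $B<\infty$, because both densities are positive. By \ref{F3},
\begin{equation}\label{eq:aff}
\E e^{-\ell_t(Y_t)/2}\ge e^{-B},\qquad\text{and also}\qquad \E e^{-\ell_t(Y_t)}=1.
\end{equation}
We bound separately the two terms in the identity \eqref{eq:J}. Write $\ell=\ell_2(Y_2)$.

\medskip
\noindent\textsl{Step 1: the Laplace transform of $A_T$.} Let
$$N=\exp\left(-\tfrac34\ell-\tfrac34M_T-\tfrac9{32}A_T\right).$$
The process $\exp(-\frac34M_T-\frac9{32}A_T)$, $T\ge2$, is a positive local martingale that starts at one. Hence $\E N\le\E e^{-3\ell/4}\le1$. By \eqref{eq:ito}, we have $e^{-\ell_T(Y_T)/2}=N^{2/3}(e^{-3A_T/16})^{1/3}$. H\"older's inequality and \eqref{eq:aff} then give
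\begin{equation}\label{eq:laplace}
\E e^{-3A_T/16}\ge e^{-3B}.
\end{equation}

\noindent\textsl{Step 2: the mean of $A_T$.} Fix $T>2$. Let $\delta=(T-2)/n$ and $t_i=2+i\delta$, and consider the Riemann sum $A^{(n)}=\delta\sum_{i=1}^n|\Delta_{t_i}|^2$. We can write
$$Y_{t_i}=t_i\,\bx_D+\sqrt2\,z_0+\sqrt\delta\,(z_1+\cdots+z_i),$$
where $z_0,\ldots,z_n$ are independent standard normal vectors. By \ref{F1}, the law of $\zeta=(\bx_D,z_0,\ldots,z_n)$ satisfies the hypothesis of Lemma \ref{lem:conc}.

The map $\zeta\mapsto Y_{t_i}$ is $(t_i^2+t_i)^{1/2}$--Lipschitz. By \eqref{eq:cov} and the triangle inequality, the squared Lipschitz constant of $\zeta\mapsto(A^{(n)})^{1/2}$ is at most
$$\delta\sum_{i=1}^n\frac{4(t_i^2+t_i)}{(t_i^2-1)^2}\le\delta\sum_{i=1}^n\frac4{(t_i-1)^2}\le\int_2^\infty\frac{4\,dt}{(t-1)^2}=4.$$
Thus $G=(3A^{(n)}/16)^{1/2}$ is $1$--Lipschitz, and Lemma \ref{lem:conc} b) gives
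$$\tfrac3{16}\,\E A^{(n)}\le38\kappa\,\psi\left(-\log\E e^{-3A^{(n)}/16}\right).$$
The paths of $\Delta_t$ are continuous, so $A^{(n)}\to A_T$ almost surely. We apply Fatou's lemma on the left, and dominated convergence and \eqref{eq:laplace} on the right. This gives $\frac3{16}\E A_T\le38\kappa\,\psi(3B)$. Letting $T\to\infty$, we conclude that
\begin{equation}\label{eq:fine}
\mathcal I(2)\le\int_2^\infty\mathcal I(t)\,dt\le C\kappa\,\psi(B).
\end{equation}

\noindent\textsl{Step 3: the mean of $\ell$.} Let $a\in\R$ be such that $S=\{y:\ell_2(y)\le a\}$ is nonempty. Expand $\ell_2$ around $y$ and evaluate at a point of $S$ nearest to $y$. By \eqref{eq:cov},
$$\ell_2(y)\le\min\{\ell_2(y),a\}+|\nabla\ell_2(y)|\,d_S(y)+\tfrac13\,d_S^2(y).$$
Consequently,
\begin{equation}\label{eq:coarse}
\E\ell\le\E\min(\ell,a)+\tfrac12\,\mathcal I(2)+\E d_S^2(Y_2).
\end{equation}

We choose $a=2+2B$. Let $v=e^{-\ell/2}$ and $\pi=\Pp(\ell\le a)$. By \eqref{eq:aff}, $\E v\ge e^{-B}$ and $\E v^2=1$. The Cauchy--Schwarz inequality and the bound $2/e<3/4$ give
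$$e^{-B}\le\sqrt\pi+e^{-1-B}(1-\pi)\le\sqrt\pi+\tfrac34\,e^{-B}(1-\sqrt\pi).$$
Hence $\sqrt\pi\ge(4e^B-3)^{-1}\ge e^{-4B}$, and in particular $S$ is nonempty. The vector $Y_2$ is a $\sqrt6$--Lipschitz function of $(\bx_D,z_0)$. Applying Lemma \ref{lem:conc} a) to the preimage of $S$, we obtain
$$\E d_S^2(Y_2)\le24\kappa\,\psi(8B).$$

Next we show that $\E\min(\ell,a)\le18B$. If $B\ge1$, this is clear because $a\le4B$. If $B<1$, then $a\le4$ and we use the inequality
$$\min(\ell,4)\le2(1-v)+8(1-v)^2.$$
For $v\ge e^{-2}$, it follows from $v-1-\log v=\int_1^v(s-1)s^{-1}ds\le e^2(1-v)^2/2$. For $v<e^{-2}$, its right side exceeds $4$. Since $\E(1-v)\le B$ and $\E(1-v)^2=2\,\E(1-v)\le2B$, the claim follows.

Inserting these two bounds and \eqref{eq:fine} in \eqref{eq:coarse} gives $\E\ell\le C\kappa\psi(B)$. Together with \eqref{eq:J} and \eqref{eq:fine}, this proves that $J\le C\kappa\psi(B)$.
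\end{proof}

\subsection{Proof of the results in Section \ref{sec:functional}}

\begin{proof}[Proof of Theorem \ref{theo:hajek}]
a) Apply Theorem \ref{theo:main} to the first $k$ scores and let $k\to\infty$. We get $2B\le J\le C\kappa\psi(B)$, where infinite values are allowed. Hence $B\ge c\min\{J/\kappa,(J/\kappa)^{1/2}\}$ under \ref{A2}, and $B\ge cJ/\kappa$ under \ref{A3}. The result follows from \eqref{eq:aucB}.

b) By a), $J<\infty$. Define a probability $\widetilde P$ on $\HH$ by $d\widetilde P=e^{\Upsilon_k}dP_H$. Then $\KL(P_D\,\|\,\widetilde P)=J-J_k$. Given a test $\tau$, let $\tau_k$ be its conditional expectation under $P_H$ given the first $k$ scores. The two tests have the same mean under $P_H$. By Pinsker's inequality,
$$\int\tau_k\,dP_D=\int\tau_k\,e^{\Upsilon_k}dP_H=\int\tau\,d\widetilde P\ge\int\tau\,dP_D-\{(J-J_k)/2\}^{1/2}.$$
Since $\ROC_k^*\le\ROC^*$, this proves b).

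c) The distance $B$ is symmetric and finite, so a) also applies with the populations interchanged. Both divergences are then finite, and the laws are equivalent. By martingale convergence, $e^{\Upsilon_k}\to dP_D/dP_H\in(0,\infty)$ almost surely under $P_H$, and hence also under $P_D$. The likelihood ratio attains $\AUC^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:feldman}]
Fix $k$ and apply Lemma \ref{lem:ito} to the first $k$ scores, so that $h=h_k$.

a) By \eqref{eq:cov} and \eqref{eq:ode}, we have $2\,\mathcal I\le(t+1)(h-\mathcal I')\le6\,\mathcal I$ on $[2,\infty)$. By \eqref{eq:fine}, $\mathcal I$ is integrable there, so $(T+1)\,\mathcal I(T)\to0$ along some sequence $T\to\infty$. Integrating by parts on $[2,T]$ and passing to the limit along this sequence gives
\begin{equation}\label{eq:parts}
\int_2^\infty\mathcal I(t)\,dt\le3\,\mathcal I(2)+\mathcal S_k\le5\int_2^\infty\mathcal I(t)\,dt.
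\end{equation}

Suppose first that the marker is not perfect, so that $J<\infty$. Since $\E\ell_2(Y_2)\ge0$, \eqref{eq:J} and \eqref{eq:parts} give $\mathcal S_k\le10J$. Let $g$ be $1$--Lipschitz, with mean difference $r>0$ between the two populations. Let $E$ be the event that $g$ exceeds the midpoint of its two means. By \ref{A2} and Chebyshev's inequality, both $P_H(E)$ and $P_D(E^c)$ are at most $4\kappa/r^2$. Therefore
$$e^{-B}\le P_H(E)^{1/2}+P_D(E^c)^{1/2}\le4\kappa^{1/2}/r,$$
which shows that $\mathcal M_k\le4\kappa^{1/2}e^B$. Both sequences are thus bounded.

For the converse we will prove that
\begin{equation}\label{eq:JMS}
J_k\le C\kappa\,(1+\mathcal M_k^2+\mathcal S_k).
\end{equation}
Choose $t\in[2,3]$ such that $h(t)\le\mathcal S_k$. By \ref{F1}, the law of $Y_t$ satisfies \ref{A2} with constant $\kappa(t^2+t)\le12\kappa$. Applying this to each coordinate of $\nabla\ell_t$ gives $\E|\Delta_t-\E\Delta_t|^2\le12\kappa\,\mathcal S_k$.

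Consider the vector--valued map $g(x)=x-\E\mu_H(t,tx+w_t)$. By \eqref{eq:cov}, its Jacobian is symmetric with eigenvalues in $[-1,1]$, so $g$ is $1$--Lipschitz. By the tower property, $\E g(\bx_H^{(k)})=0$ and $\E g(\bx_D^{(k)})=\E\Delta_t$. Hence $|\E\Delta_t|\le\mathcal M_k$, and \eqref{eq:mono} yields
\begin{equation}\label{eq:I2}
\mathcal I(2)\le4\,\mathcal I(t)\le4\mathcal M_k^2+48\kappa\,\mathcal S_k.
\end{equation}

We now use \eqref{eq:coarse} with $a=1$. Let $Y'=2\bx_H^{(k)}+w_2$. Since $\E e^{\ell_2(Y')}=1$, Markov's inequality gives $\Pp(Y'\in S)\ge1/2$. The laws of $Y'$ and $Y_2$ satisfy \ref{A2} with constant $6\kappa$. As in the proof of Lemma \ref{lem:conc} a), it follows that $\E d_S^2(Y')\le2\Var\{d_S(Y')\}\le12\kappa$. The function $x\mapsto\E d_S(2x+w_2)$ is $2$--Lipschitz, so $\E d_S(Y_2)\le(12\kappa)^{1/2}+2\mathcal M_k$. Thus
$$\E d_S^2(Y_2)\le6\kappa+\{(12\kappa)^{1/2}+2\mathcal M_k\}^2.$$
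Combining this bound with \eqref{eq:J}, \eqref{eq:coarse}, \eqref{eq:parts} and \eqref{eq:I2} proves \eqref{eq:JMS}. If both sequences are bounded, then $J<\infty$, and the laws are equivalent by Theorem \ref{theo:hajek}.

b) The functions $u_j$ are now finite and smooth for $t>-\alpha$. By \ref{F2}, we have $(t+1)^{-1}I\preceq\Sigma_j(t,y)\preceq(t+\alpha)^{-1}I$ for all $t\ge0$. The calculations of Lemma \ref{lem:ito} may therefore start at $t=0$, where $\ell_0(Y_0)=0$ and $\mathcal I(0)=|\mu_D-\mu_H|^2$. Since $\alpha\le1$, they give
$$\int_0^\infty\mathcal I(t)\,dt=2J_k\qquad\text{and}\qquad2\,\mathcal I\le(t+1)(h-\mathcal I')\le\frac2\alpha\,\mathcal I.$$
Integrating by parts as in \eqref{eq:parts}, we find that $\mathcal I(0)+\int_0^\infty(t+1)h(t)\,dt$ lies between $2J_k$ and $(2/\alpha-1)\,2J_k$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:quad}]
We omit the superscript $k$. By \ref{A2} and \ref{F2}, $I\preceq\Sigma_j\preceq\kappa I$. Write $\delta=\mu_D-\mu_H$ and $\Theta=\Sigma_D-\Sigma_H$.

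a) A direct calculation gives
$$\E\Uq(\bx_D)-\E\Uq(\bx_H)=\tr(\Sigma_H^{-1}\Theta\Sigma_D^{-1}\Theta)+\delta^\top(\Sigma_H^{-1}+\Sigma_D^{-1})\delta\ge\kappa^{-2}F_k.$$
The gradient of $\Uq$ has mean $2\Sigma_H^{-1}\delta$ in the diseased population and $2\Sigma_D^{-1}\delta$ in the healthy one. Since $\|\Lambda\|_{\HS}\le\|\Theta\|_{\HS}$, we have $\E|\nabla\Uq(\bx_j)|^2\le4|\delta|^2+4\kappa\|\Theta\|_{\HS}^2$. By \ref{A2}, each of the two variances is at most $4\kappa^2F_k$. Chebyshev's inequality for $\Uq(\bx_D)-\Uq(\bx_H)$ proves a).

b) We first show that there exists $\eta_0=\eta_0(\kappa)>0$ such that
\begin{equation}\label{eq:PZ}
\Pp\{g(\bx_j)>0\}\ge\eta_0
\end{equation}
for every nonconstant polynomial $g$ of degree at most two with $\E g(\bx_j)=0$. In this part of the proof, $\|\cdot\|_p$ is the $L^p$ norm under the law of $\bx_j$.

Let $s^2=\E|\nabla g|^2$. Since $\Sigma_j\succeq I$, we have $\|\nabla^2g\|_{\HS}\le s$. Put $\mathcal Lg=\nabla V_j^\top\nabla g-\tr\nabla^2g$. Integration by parts gives $s^2=\E(g\,\mathcal Lg)$ and
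$$\E(\mathcal Lg)^2=\|\nabla^2g\|_{\HS}^2+\E(\nabla g^\top\nabla^2V_j\,\nabla g)\le2s^2.$$
Hence $s^2\le2\|g\|_2^2$. Applying \ref{A2} to $|\nabla g|^2$ gives $\E|\nabla g|^4\le(1+4\kappa)s^4$. Applying it to $g^2$ then gives
$$\|g\|_4^4\le\|g\|_2^4+8\kappa(1+4\kappa)^{1/2}\,\|g\|_4^2\,\|g\|_2^2.$$
Thus $\|g\|_4/\|g\|_2$ is bounded in terms of $\kappa$. For a centered variable, H\"older's inequality implies that $\Pp(g>0)\ge\|g\|_2^4/(4\|g\|_4^4)$. This proves \eqref{eq:PZ}.

Let $R$ be the positive definite solution of $R\Sigma_DR=\Sigma_H$, with eigenvalues $r_i$. The vector $\bx'=\mu_H+R(\bx_D-\mu_D)$ has the same mean and covariance matrix as $\bx_H$. In an eigenbasis of $R$ we have $r_i^2=(\Sigma_H)_{ii}/(\Sigma_D)_{ii}$. Therefore $r_i^2\ge1/\kappa$ and $\sum_i(r_i-1)^2\le\|\Theta\|_{\HS}^2$. By \ref{A1} and integration by parts, the divergence of the law of $\bx'$ from that of $\bx_D$ is
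$$\E\{V_D(\bx')-V_D(\bx_D)\}-\log\det R\le\sum_i(r_i-1-\log r_i)+\tfrac12\,\E|\bx'-\bx_D|^2\le K,$$
where $K$ depends only on $\kappa$ and $\sup_kF_k$.

A constant index has area $1/2$, so let $\Upsilon$ be nonconstant and of degree at most two. Put $e=\E\Upsilon(\bx_H)=\E\Upsilon(\bx')$. By \eqref{eq:PZ}, both $\Pp\{\Upsilon(\bx_H)>e\}$ and $\Pp\{\Upsilon(\bx')<e\}$ are at least $\eta_0$. Any two laws $P'$, $P$ and any event $E$ satisfy $P'(E)\log\{1/P(E)\}\le\KL(P'\,\|\,P)+\log2$. It follows that
$$1-\AUC_\Upsilon\ge\Pp\{\Upsilon(\bx_H)>e\}\,\Pp\{\Upsilon(\bx_D)<e\}\ge\eta_0\exp\{-(K+\log2)/\eta_0\}.\qedhere$$
\end{proof}

\subsection{Proof of the results in Section \ref{sec:converse}}

For $r>0$, let $\omega(r)$ be the supremum of $Q^n(d_A\ge r)$ over all $n$ and all closed sets $A\subset\R^{mn}$ with $Q^n(A)\ge1/2$. We rely on two published characterizations.
\begin{itemize}
\item If $\omega(r)<1/2$ for some $r$, then $Q$ satisfies a Poincar\'e inequality \citep{grs}.
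\item If $\omega(r)\le e^{-ar^2}$ for some $a>0$ and all $r$, then $Q$ satisfies a Talagrand inequality \citep{gozlan}.
\end{itemize}
The next lemma turns a set into a smooth healthy population. It uses the regularization of \citet{lasry}.

\begin{lemma}\label{lem:LL}
Let $S\subset\R^{mn}$ be closed, with $Q^n(S)\ge e^{-b}$. There exists $P\in\mathcal P_n$ such that
$$B(Q^n,P)\le b/2\qquad\text{and}\qquad\int d_S^2\,dQ^n\le\KL(Q^n\,\|\,P)+b.$$
\end{lemma}

\begin{proof}
Let $U(x)=\sup_y\{d_S^2(y)-2|x-y|^2\}$. Since $d_S$ is $1$--Lipschitz, $d_S^2\le U\le2d_S^2$. The function $U(x)+2|x|^2$ is a supremum of affine functions, so it is convex. On the other hand,
$$U(x)-2|x|^2=\sup_y\left[\{d_S^2(y)-|y|^2\}-|y-2x|^2\right].$$
The function $d_S^2(y)-|y|^2$ is an infimum of affine functions. The expression in square brackets is therefore jointly concave in $(x,y)$, and $U(x)-2|x|^2$ is concave. These two properties imply that $U$ is differentiable with a $4$--Lipschitz gradient.

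Define $dP=Z^{-1}e^{-U}dQ^n$, where $Z=\int e^{-U}dQ^n\ge Q^n(S)\ge e^{-b}$. Then $P\in\mathcal P_n$. Since $U\ge0$, we have $e^{-B(Q^n,P)}=Z^{-1/2}\int e^{-U/2}dQ^n\ge Z^{1/2}$. Finally, $\KL(Q^n\,\|\,P)=\int U\,dQ^n+\log Z\ge\int d_S^2\,dQ^n-b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:converse}]
a) By \ref{F1} and Theorems \ref{theo:main} and \ref{theo:hajek}, (i) implies (ii) and (iii). We show that each of (ii) and (iii) yields an $\varepsilon>0$ such that
\begin{equation}\label{eq:eps}
\text{for all $n$ and all $P\in\mathcal P_n$,}\qquad B(Q^n,P)\le\varepsilon\ \Longrightarrow\ \KL(Q^n\,\|\,P)\le1.
\end{equation}
For (ii) this is immediate. Suppose that \eqref{eq:eps} fails for every $\varepsilon$. Then there are $P_i\in\mathcal P_{n_i}$, $i\ge1$, with $B(Q^{n_i},P_i)\le2^{-i}$ and $\KL(Q^{n_i}\,\|\,P_i)>1$. By Kakutani's theorem, $\bigotimes_iP_i$ is equivalent to the law of the diseased scores. Its density, viewed as a function on $\HH$, defines a law $P_H$ equivalent to $P_D$ whose scores have law $\bigotimes_iP_i$. This population satisfies \ref{A1} with constant $L+4$ at the dimensions $m(n_1+\cdots+n_i)$. It has $B\le1$ and $J=\infty$, which contradicts (iii).

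It remains to deduce (i) from \eqref{eq:eps}. Fix $N$ such that $1-2^{-N}\ge e^{-2\varepsilon}$. Given a closed set $A$ with $Q^n(A)\ge1/2$, let
$$S=\{(x_1,\ldots,x_N)\in(\R^{mn})^N:\ x_i\in A\text{ for some }i\}.$$
Then $Q^{nN}(S)\ge e^{-2\varepsilon}$ and $d_S=\min_id_A(x_i)$. Lemma \ref{lem:LL} and \eqref{eq:eps} give $\int d_S^2\,dQ^{nN}\le1+2\varepsilon$. Hence
$$\{Q^n(d_A\ge r)\}^N=Q^{nN}(d_S\ge r)\le(1+2\varepsilon)/r^2.$$
Thus $\omega(r)\to0$ as $r\to\infty$, and (i) follows.

b) If $Q$ satisfies a Talagrand inequality, the linear bound follows from \ref{F1} and Theorem \ref{theo:main} b). Conversely, the linear bound and Lemma \ref{lem:LL} give
$$\int d_S^2\,dQ^n\le(1+K/2)\log\{1/Q^n(S)\}$$
for every closed set $S$ of positive measure. Let $A$ be closed with $Q^n(A)\ge1/2$, and take $S=\{d_A\ge r\}$, which we may assume to have positive measure. Since $d_S\ge r$ on $A$, the left side is at least $r^2/2$. Therefore $\omega(r)\le\exp\{-r^2/(K+2)\}$, and $Q$ satisfies a Talagrand inequality.
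\end{proof}

\end{document}
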